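\documentclass[british]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qh}{\widehat{\mathbb{Q}}^N}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Sequential Quasi-Monte Carlo Smoothing and Particle Gibbs over Arbitrary Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
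\maketitle

\begin{abstract}
We construct a smoother and a particle Gibbs sampler for SQMC (sequential quasi-Monte Carlo). Both rest on a new backward kernel, obtained by splitting the transition density along the dyadic intervals of the Hilbert order. It preserves unbiasedness and costs $\bigO(N\log N)$ per time step for $N$ particles, against $\bigO(N^2)$ for the existing backward pass. We study smooth models on $[0,1]^d$ with positive densities. The smoother approximates the joint law of the $T+1$ states with mean square error of order $N^{-1-2/d}$, up to a logarithm, so the exponent does not depend on $T$. The particle Gibbs kernel has $L_2$ contraction rate of exact order $1/N$, uniformly in $T$, and mixes in $\bigO(\log T)$ iterations with a fixed number of particles. As a result, for every $T$, additive functionals can be estimated with mean square error $\bigO(TN^{-1-2/d}\log N)$ at cost $\bigO(TN\log(TN))$. For twice differentiable terms, no algorithm improves on this by more than logarithmic factors.

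Key-words: Hilbert curve; Mixing time; Particle Gibbs; Particle smoothing; Scrambled nets; Sequential quasi-Monte Carlo
\end{abstract}

\section{Introduction}

SQMC, due to Gerber and Chopin (2015), drives a particle filter with low-discrepancy point sets. It estimates the law of the current state of a state-space model more accurately than Monte Carlo does, at nearly the same cost. Much of statistical inference, however, concerns the law of the whole trajectory. The EM algorithm and the score need its expectations, and Gibbs samplers need draws from it. This is the smoothing problem.

A QMC smoother is useful only if it meets three requirements together. Its error should decrease faster than $N^{-1/2}$. Its cost should be close to linear in $N$, since otherwise the faster rate is lost at equal computing time. And neither property should deteriorate with the horizon $T$, although the target has dimension $d(T+1)$. To our knowledge no existing method has been shown to do this.

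In this work we give such a method and prove that its error is optimal, in both $N$ and $T$, up to logarithms. The next three subsections recall what is needed on SQMC, smoothing and particle Gibbs.

\subsection{Introduction to SQMC}

Let $\X=[0,1]^d$, $d\geq1$. A model consists of transition densities $m_t(y|x)$ and weight functions $G_t(x,y)$, $t\in0{:}T$. With $q_t(x,y)=m_t(y|x)G_t(x,y)$, the smoothing distribution is
\[
\Q(\dd x_{0:T})=\frac1Z\prod_{t=0}^Tq_t(x_{t-1},x_t)\,\dd x_t .
\]
A draw from $m_t(\cdot|x)$ is written $\Gamma_t(x,v)$, with $v$ uniform on $\X$. At $t=0$ these functions do not depend on $x$. To treat all times alike, we place one particle of weight one at an arbitrary point at time $-1$.

Iteration $t$ of SQMC starts from particles $x_{t-1}^k$ with normalised weights $W_{t-1}^k$. It sorts them by their index $h(x_{t-1}^k)\in[0,1]$ along the Hilbert curve, and cuts $[0,1)$, in that order, into intervals $J_{t-1}^k$ of lengths $W_{t-1}^k$. Put $\tx_t(u)=x_{t-1}^k$ for $u\in J_{t-1}^k$. Given a point set $\xi_t=(u_t^n,v_t^n)_{n\in1:N}$ in $[0,1)^{1+d}$, one computes
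\[
\tx_t^n=\tx_t(u_t^n),\qquad x_t^n=\Gamma_t(\tx_t^n,v_t^n),\qquad w_t^n=G_t(\tx_t^n,x_t^n),\qquad W_t^n\propto w_t^n .
\]
We write $Z_t^N=\prod_{s\leq t}(N^{-1}\sum_nw_s^n)$ and $Z^N=Z_T^N$.

For filtering expectations, Gerber and Chopin (2015) proved that the variance is $o(N^{-1})$, and He and Owen (2016) conjectured the mean square error $\bigO(N^{-1-2/d})$. Li et al.\ (2022) obtained $\bigO(N^{-1-4/\{d(d+4)\}})$ for a purpose-built point set. Du et al.\ (2026) give fixed-horizon rates for arrays of Metropolis--Hastings chains, and Gerber (2025) proves time-uniform consistency in a scalar Gaussian model. None of these results concerns smoothing.

\subsection{Introduction to smoothing}

Gerber and Chopin (2015) propose two smoothers, whose consistency they establish in Gerber and Chopin (2017). The forward smoother carries the past in the state. It must then sort in a larger dimension, and it suffers from the coalescence of ancestral lines. The backward smoother reconnects each particle to all $N$ possible ancestors, at cost $\bigO(N^2)$. Even with mean square error $N^{-1-2/d}$, that is no better than Monte Carlo per unit of cost once $d\geq2$.

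For ordinary particle filters there are stable smoothers of linear or nearly linear cost (Douc et al., 2011; Olsson and Westerborn, 2017; Dau and Chopin, 2023). They replace the sum over ancestors by a few conditionally independent draws. These add a variance of order $1/N$, which would cancel the gain of SQMC. Klaas et al.\ (2006) approximate the sum by tree and multipole methods, at the price of a truncation error.

\subsection{A note on particle Gibbs}

Particle Gibbs (Andrieu et al., 2010) runs a filter conditioned to contain a given trajectory, and selects a new trajectory from the output. This leaves $\Q$ invariant. The basic version needs $N$ to grow linearly with $T$ (Andrieu et al., 2018). With the backward sampling step of Whiteley (2010), a fixed $N$ suffices (Lee et al., 2020), and Karjalainen et al.\ (2023) show that the mixing time is then $\bigO(\log T)$.

These two results couple particle systems so that they coincide, and rely on the conditional independence of the particles. SQMC is designed to remove that independence. Conditional algorithms for dependent resampling schemes are studied by Finke et al.\ (2026), but we know of no mixing bound for a conditional version of SQMC.

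\subsection{Background, plan and notations}

Our construction borrows three ideas. A backward kernel may be built by moving the true ancestor with a Markov kernel that preserves its conditional law (Bunch and Godsill, 2013; Dau and Chopin, 2023). A transition density may be split by minorisation (Nummelin, 1978), and the splitting may be iterated along nested sets (Kalikow, 1990; Comets et al., 2002). A randomised point set may be conditioned on one of its points by shifting it (Craiu and Lemieux, 2007). What is new is the splitting along the dyadic intervals of the Hilbert order, which produces the regularity that scrambled nets exploit, and an analysis of particle Gibbs that does not couple particle systems.

Section \ref{sec:alg} builds the smoother and Section \ref{sec:conv} bounds its error. Section \ref{sec:pg} treats particle Gibbs and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:concl} lists limitations. All proofs are in the Appendix.

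The norm $\|\cdot\|_{C^r}$ is the largest supremum norm of the partial derivatives of orders $0$ to $r$, and $|\cdot|_1$ is the $\ell_1$ norm. For a set $A$, $|A|$ is its volume and $\U_A$ the uniform law on it (a Dirac mass if $A$ is a point). We let $\F_t=\sigma(\xi_{0:t})$, which is trivial for $t<0$.

\section{The dyadic smoother}\label{sec:alg}

\subsection{Formalisation}

The following assumptions are in force throughout.

\begin{description}
\item[(M)] For some $\kappa$ and all $t$, the functions $\Gamma_t$, $m_t$, $G_t$ have $C^4$ norm at most $\kappa$ on $\X^2$, and $m_t,G_t\geq1/\kappa$. Each $\Gamma_t(x,\cdot)$ is a bijection of $\X$. A constant $L$ is known such that $|\log q_t(x,y)-\log q_t(x',y)|\leq L|x-x'|_1$.
\item[(P)] $N=2^\ell$, and the $\xi_t$ are independent nested uniform scramblings (Owen, 1995) of a $(\tau,\ell,d+1)$-net in base 2, with $\tau$ fixed and $\ell\geq\max(\tau,1)$.
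\end{description}

The net property says that every dyadic box $A$ with $|A|\geq2^\tau/N$ contains $N|A|$ points. Scrambled Sobol' points satisfy (P). The bounds above and below in (M) are the usual strong mixing condition of the smoothing literature. \emph{The positive constants $c$, $C$ and $N_0$ depend only on $d,\tau,\kappa,L$, and never on $T$ or $N$.} We write $a\asymp b$ for $cb\leq a\leq Cb$.

\subsection{Backward kernels as moves on the unit interval}

Particle $n$ chose its ancestor through the number $u_t^n$. Given $x_t^n=y$, the backward law of this number is proportional to $q_t(\tx_t(u),y)\,\dd u$. Let $b_t(u,y;\dd u')$ be a Markov kernel on $[0,1)$ such that, for each $y$,
\begin{equation}\label{eq:rev}
q_t(\tx_t(u),y)\,\dd u\;b_t(u,y;\dd u')\quad\text{is symmetric in }(u,u').
\end{equation}
It defines a stochastic matrix
\[
B_t(n,k)=b_t(u_t^n,x_t^n;J_{t-1}^k).
\]
Draw $K_T$ from $W_T$, and then $K_{t-1}$ from $B_t(K_t,\cdot)$ for $t=T,\dots,1$. We call $\Qh$ the law of $(x_0^{K_0},\dots,x_T^{K_T})$ given the particles, and $W_{t|T}$ the law of $K_t$.

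If $b_t$ does not move, $\Qh$ follows the ancestral lines. If $b_t$ draws afresh from the backward law, we get the quadratic algorithm. We now build a kernel between the two.

\subsection{Splitting along the Hilbert order}

Fix $t$. For $j\in0{:}\ell$, let $I_j(u)$ be the dyadic interval of length $2^{-j}$ that contains $u$, and let $I_{\ell+1}(u)=\{u\}$. For such a set $I$, take the smallest axis-parallel box containing $\tx_t(I)$. Let $o_I$ be its centre and $\rho_I$ the sum of its half side lengths. Nested sets have nested boxes, so
\begin{equation}\label{eq:nest}
|o_I-o_{I'}|_1\leq\rho_I-\rho_{I'},\qquad I'\subset I .
\end{equation}
By (M), the function
\[
\underline q_I(y)=q_t(o_I,y)\,e^{-L\rho_I}
\]
therefore increases as $I$ shrinks, and it equals $q_t(\tx_t(u),y)$ for $I=\{u\}$. The increments
\[
\Delta_0(u,y)=\underline q_{I_0(u)}(y),\qquad\Delta_j(u,y)=\underline q_{I_j(u)}(y)-\underline q_{I_{j-1}(u)}(y),\quad j\in1{:}(\ell+1),
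\]
are non-negative and sum to $q_t(\tx_t(u),y)$. The \emph{dyadic backward kernel} is
\begin{equation}\label{eq:b}
b_t(u,y;\cdot)=\sum_{j=0}^{\ell+1}p_j(u,y)\,\U_{I_j(u)},\qquad p_j(u,y)=\frac{\Delta_j(u,y)}{q_t(\tx_t(u),y)} .
\end{equation}
With probability $p_j$, it keeps the first $j$ binary digits of $u$ and forgets the others (all are kept if $j=\ell+1$). Since $\Delta_j(\cdot,y)$ is constant on $I_j(u)$, each term of \eqref{eq:b} contributes a symmetric measure, and \eqref{eq:rev} holds. Since $\rho_{[0,1)}\leq d/2$,
\begin{equation}\label{eq:doeb}
b_t(u,y;\dd u')\geq e^{-Ld}\,\dd u',\qquad B_t(n,k)\geq e^{-Ld}\,W_{t-1}^k .
\end{equation}

\subsection{The algorithm and its complexity}

We consider functionals, and estimates of $\Q(F)$, of the form
\begin{equation}\label{eq:F}
F(x_{0:T})=\varphi(x_{0:T})+\sum_{t=1}^T\psi_t(x_{t-1},x_t),\qquad
\widehat F=\Qh(\varphi)+\sum_{t=1}^T\sum_{n=1}^NW_{t|T}^n\,\psi_t(\tx_t^n,x_t^n).
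\end{equation}

\begin{alg}[Dyadic smoother]\label{alg:smooth}
At each time $t\in0{:}T$:
\begin{description}
\item[(a)] Perform iteration $t$ of SQMC.
\item[(b)] Compute $(o_I,\rho_I)$ for the $2N-1$ dyadic intervals of length at least $1/N$.
\item[(c)] Compute $p_j(u_t^n,x_t^n)$ for all $n$ and $j$.
\end{description}
Then set $W_{T|T}=W_T$ and $W_{t-1|T}=W_{t|T}B_t$ for $t=T,\dots,1$.
\end{alg}

We give unit cost to one evaluation of a model function or of $h$. Step (b) takes $\bigO(N)$ operations, going up the dyadic tree, and Step (c) takes $\bigO(N\log N)$. The matrix $B_t$ is dense, but it is never formed. To multiply it by a column vector, compute the averages of the vector over all the intervals, and combine $\ell+2$ of them for each row. To multiply a row vector by it, deposit the masses on the intervals and push them down the tree. Both operations cost $\bigO(N\log N)$, so Algorithm \ref{alg:smooth} has deterministic cost $\bigO(N\log N)$ per time step.

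The second sum in $\widehat F$ can also be computed online. It equals $\sum_nW_T^nS_T^n$, where $S_0=0$ and $S_t^n=(B_tS_{t-1})^n+\psi_t(\tx_t^n,x_t^n)$. Similar recursions give $\Qh(\varphi)$ exactly when $\varphi$ is a sum or a product of functions of one state each. For other $\varphi$ one averages over trajectories drawn from $\Qh$, which adds the usual sampling error. Each draw costs $\bigO(T\log N)$ and needs no further model evaluation.

\section{Convergence study}\label{sec:conv}

\subsection{Unbiasedness}

\begin{thm}\label{thm:unb}
For every bounded measurable $\varphi$ on $\X^{T+1}$, $\E[Z^N\Qh(\varphi)]=Z\,\Q(\varphi)$.
\end{thm}
The proof is in Appendix \ref{app:joint}. Thus the boxes introduce no discretisation error, and $\Qh$ may be used within particle marginal Metropolis--Hastings.

\subsection{Preliminary result: one time step}

From now on, either $r=2$ and $\eps_N=N^{-1-2/d}\log N$, or $r=3$, $d\geq2$ and $\eps_N=N^{-1-2/d}$. Let $\bar\eps_N=\max(\eps_N,N^{-2})$, which is of the order of $\eps_N$ unless $d=1$.

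\begin{thm}\label{thm:step}
There are $\F_{t-1}$-measurable variables $V_t$, with $V_t\leq C\bar\eps_N$ and $\E[V_t|\F_{t-2}]\leq C\eps_N$, such that for all functions $\phi(k,y)$ and $\psi(x,y)$ determined by $\F_{t-1}$,
\[
\var\Big(\frac1N\sum_nw_t^n\Big\{\sum_kB_t(n,k)\phi(k,x_t^n)+\psi(\tx_t^n,x_t^n)\Big\}\,\Big|\,\F_{t-1}\Big)
\leq V_t\Big(\max_k\|\phi(k,\cdot)\|_{C^r}+\|\psi\|_{C^r}\Big)^2 .
\]
\end{thm}
The proof is in Appendix \ref{app:step}.

The point is that nothing is assumed about the dependence of $\phi$ on $k$. In smoothing, $\phi(k,\cdot)$ summarises the past of particle $k$, and neighbouring particles may have unrelated pasts. Kernel \eqref{eq:b} averages $\phi$ over each interval $I$, and gives all finer scales a total weight $\bigO(\rho_I)$. The result is as regular in $u$ as $\tx_t(u)$ is. This is a dyadic form of the paraproduct estimate of Bony (1981).

\subsection{Stochastic bounds}

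For $F$ as in \eqref{eq:F}, assume that $\varphi$ is $C^r$ in each state separately. Let $[\varphi]_t$ be the largest supremum norm of its partial derivatives of orders $1$ to $r$ in the components of $x_t$ alone. Put $\psi_0=0$ and
\[
c_t=[\varphi]_t+\|\psi_t\|_{C^r}.
\]
No derivative of $\varphi$ involving two different times is required.

\begin{thm}\label{thm:mse}
For all $T$ and $N$, Algorithm \ref{alg:smooth} satisfies
\[
|\E\widehat F-\Q(F)|\leq C\eps_N\sum_tc_t,\qquad
\E\{\widehat F-\Q(F)\}^2\leq C\eps_N\Big\{\sum_tc_t^2+\bar\eps_N\Big(\sum_tc_t\Big)^2\Big\}.
\]
\end{thm}
The proof is in Appendix \ref{app:mse}.

When $F$ depends on $x_T$ only, the backward kernels play no part, and the exponent is the one He and Owen proposed for the filter. The theorem says that nothing is lost in passing to the whole trajectory. A smooth function of a bounded number of states, wherever they lie in time, has mean square error $\bigO(\eps_N)$ uniformly in $T$. An additive functional has mean square error $\bigO(T\eps_N)$ as long as $T\leq1/\bar\eps_N$. Beyond that horizon the term due to the bias dominates the bound, and Section \ref{sec:pg} removes it.

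\subsection{A lower bound}

\begin{thm}\label{thm:lower}
Fix a model satisfying (M), and let $\varphi=0$. Consider any adaptive randomised algorithm that knows the model and evaluates $\psi_1,\dots,\psi_T$ at no more than $TN$ points in total. There are functions with $\|\psi_t\|_{C^2}\leq1$ for which its estimate of $\Q(F)$ has mean square error at least $cTN^{-1-2/d}$.
\end{thm}
The proof, in Appendix \ref{app:lower}, is the classical argument of Bakhvalov (1959).

\section{Extension to particle Gibbs}\label{sec:pg}

\subsection{Conditional SQMC}

Let $\oplus$ denote digitwise addition modulo 2. The law $\Law$ of a scrambled net $z^{1:N}$ is invariant under $\oplus$-translation. Hence $(z^{n'}\oplus z^n\oplus z)_{n'\in1:N}$ has the conditional law $\Law_{n,z}$ of the net given that its $n$-th point is $z$.

\begin{alg}[Conditional SQMC]\label{alg:cond}
The input is a trajectory $X_{0:T}$. Set $K_{-1}=1$. At each time $t\in0{:}T$:
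\begin{description}
\item[(a)] Sort the particles. Draw $u'$ uniformly in $J_{t-1}^{K_{t-1}}$, and then $u$ from $b_t(u',X_t;\cdot)$.
\item[(b)] Solve $\Gamma_t(\tx_t(u),v)=X_t$ for $v$.
\item[(c)] Draw $K_t$ uniformly in $1{:}N$ and $\xi_t$ from $\Law_{K_t,(u,v)}$.
\item[(d)] Perform time step $t$ of Algorithm \ref{alg:smooth} with $\xi_t$, so that $x_t^{K_t}=X_t$.
\end{description}
\end{alg}

When $\Gamma_t$ is the inverse Rosenblatt transform, Step (b) only evaluates conditional distribution functions. The particle Gibbs kernel $\Pi$ runs Algorithm \ref{alg:cond} and returns a draw from $\Qh$. One iteration costs $\bigO(TN\log N)$.

\subsection{Spectral gap}

\begin{thm}\label{thm:gap}
The kernel $\Pi$ is reversible with respect to $\Q$, and positive semi-definite. For all $T$, its norm on the centred functions of $L_2(\Q)$ lies between $c/N$ and $C/N$. Equivalently for the upper bound, Algorithm \ref{alg:smooth} satisfies
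\[
\E\Big[\frac{Z^N}{Z}\{\Qh(\varphi)-\Q(\varphi)\}^2\Big]\leq\frac CN\var_\Q(\varphi),\qquad\varphi\in L_2(\Q).
\]
\end{thm}
The proof is in Appendix \ref{app:gap}. Of the point sets it uses only that the points are uniform and that variances are within a constant of Monte Carlo. Of the kernel it uses only \eqref{eq:rev} and a minorisation like \eqref{eq:doeb}. So it also covers independent points with the quadratic backward kernel. When $G_t$ depends on the current state only, this is ordinary particle Gibbs with backward sampling, whose $L_2$ rate is therefore of exact order $1/N$ as well.

\subsection{Mixing time}

A spectral gap gives only $\bigO(T)$ iterations from an initial law whose density is exponentially large in $T$. Relative entropy does better. Let $\nu_0$ be the law of the Markov chain with transitions $m_t$, which ignores the weights.

\begin{thm}\label{thm:mix}
For $N\geq N_0$, all $T$ and all $i\geq0$,
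\[
\KL(\nu_0\Pi^i\,|\,\Q)\leq C(T+1)N^{-i/(3d)} .
\]
\end{thm}
The proof is in Appendix \ref{app:mix}.

\subsection{Smoothing at the optimal rate for every horizon}

\begin{thm}\label{thm:main}
Let $N\geq N_0$ and $i=\lceil18d+9d\log(T+1)/\log N\rceil$. Draw a trajectory from $\nu_0$, apply $\Pi$ to it $i$ times, run Algorithm \ref{alg:cond} once more, and compute $\widehat F$ from this last run. Then, for all $T$,
\[
\E\{\widehat F-\Q(F)\}^2\leq C\eps_N\sum_{t=0}^Tc_t^2 .
\]
\end{thm}
The proof is in Appendix \ref{app:main}.

The runs cost $\bigO(TN\log(TN))$ in total. For additive functionals with $C^2$ terms, the bound matches Theorem \ref{thm:lower} up to the factor $\log N$. A mean square error $T\varepsilon^2$ costs $T\varepsilon^{-2d/(d+2)}$ up to logarithms, where even independent draws from $\Q$ cost $T\varepsilon^{-2}$.

\section{Conclusion and future work}\label{sec:concl}

The advantage of SQMC over Monte Carlo extends from the current state to the whole trajectory, at nearly linear cost and for any horizon. The Hilbert sort, which SQMC performs anyway, supplies the structure needed.

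There are several limitations. The transition density must be computable, as for most backward smoothers, and a valid $L$ must be known. The bounds assume a compact state space and positive densities. Their constants grow exponentially with $d$ and $L$, and we have made no numerical study of the value of $N$ at which the gain appears. Theorem \ref{thm:mix} starts from $\nu_0$, whereas the result of Karjalainen et al.\ (2023) for independent particles holds from every trajectory.

The most useful next step would be to treat Gaussian dynamics on $\mathbb{R}^d$. Property \eqref{eq:rev} holds for any nested family of minorants, so only the error analysis would have to change.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72.
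\item Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24.
\item Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.} 4.
\item Bony, J.-M. (1981). Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14.
\item Bunch, P. and Godsill, S. (2013). Improved particle approximations to the joint smoothing distribution using Markov chain Monte Carlo. \emph{IEEE Trans. Signal Process.} 61.
\item Comets, F., Fern\'andez, R. and Ferrari, P. A. (2002). Processes with long memory: regenerative construction and perfect simulation. \emph{Ann. Appl. Probab.} 12.
\item Craiu, R. V. and Lemieux, C. (2007). Acceleration of the multiple-try Metropolis algorithm using antithetic and stratified sampling. \emph{Stat. Comput.} 17.
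\item Dau, H.-D. and Chopin, N. (2023). On backward smoothing algorithms. \emph{Ann. Statist.} 51.
\item Douc, R., Garivier, A., Moulines, E. and Olsson, J. (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. \emph{Ann. Appl. Probab.} 21.
\item Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis--Hastings. arXiv:2610.36431.
\item Dubarry, C. and Le Corff, S. (2013). Non-asymptotic deviation inequalities for smoothed additive functionals in nonlinear state-space models. \emph{Bernoulli} 19.
\item Finke, A., Johansen, A. M., Lee, A. and Murray, L. M. (2026). Resampling in conditional SMC algorithms. arXiv:2606.25603.
\item Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.
\item Gerber, M. and Chopin, N. (2015). Sequential quasi-Monte Carlo. \emph{J. R. Stat. Soc. B} 77.
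\item Gerber, M. and Chopin, N. (2017). Convergence of sequential quasi-Monte Carlo smoothing algorithms. \emph{Bernoulli} 23.
\item He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. \emph{J. R. Stat. Soc. B} 78.
\item Kalikow, S. (1990). Random Markov processes and uniform martingales. \emph{Israel J. Math.} 71.
\item Karjalainen, J., Lee, A., Singh, S. S. and Vihola, M. (2023). Mixing time of the conditional backward sampling particle filter. arXiv:2312.17572.
\item Klaas, M., Briers, M., de Freitas, N., Doucet, A., Maskell, S. and Lang, D. (2006). Fast particle smoothing: if I had a million particles. \emph{Proc. ICML}.
\item Lee, A., Singh, S. S. and Vihola, M. (2020). Coupled conditional backward sampling particle filter. \emph{Ann. Statist.} 48.
\item Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. \emph{Biometrika} 109.
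\item Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81.
\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43.
\item Olsson, J. and Westerborn, J. (2017). Efficient particle-based online smoothing in general hidden Markov models: the PaRIS algorithm. \emph{Bernoulli} 23.
\item Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}. Springer.
\item Owen, A. B. (1998). Scrambling Sobol' and Niederreiter--Xing points. \emph{J. Complexity} 14.
\item Whiteley, N. (2010). Discussion of Andrieu et al.\ (2010). \emph{J. R. Stat. Soc. B} 72.
\end{list}}

\appendix
\section{Proofs}

\subsection{Preliminary calculations}

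\paragraph{Scrambled nets.} Let $P_j$ average a function of one variable over the dyadic intervals of length $2^{-j}$, with $P_{-1}=0$. For a multi-index $\mathbf j\geq0$ with sum $|\mathbf j|$, let $f_{\mathbf j}=\bigotimes_i(P_{j_i}-P_{j_i-1})f$. These components are orthogonal. Owen (1998) shows that, for $f\in L_2([0,1)^{d+1})$ and $z^{1:N}\sim\Law$,
\begin{equation}\label{eq:owen}
\var\Big(\frac1N\sum_nf(z^n)\Big)\leq\frac{2^\tau3^{d+1}}N\sum_{|\mathbf j|>\ell-\tau}\|f_{\mathbf j}\|_{L_2}^2\leq\frac CN\|f\|_{L_2}^2 .
\end{equation}

\paragraph{Hilbert curve.} We use two standard properties (Gerber and Chopin, 2015, Section 2.3). First, $|x-x'|_1\leq C|h(x)-h(x')|^{1/d}$. Second, each closed dyadic interval of length $2^{-di}$ contains the image under $h$ of an open cube of side $2^{-i}$. For $d=1$, $h$ is the identity. Let $\lambda_I$ be the length of the interval spanned by $h(\tx_t(I))$. As $h\circ\tx_t$ is non-decreasing,
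\begin{equation}\label{eq:hilb}
\rho_I\leq C\lambda_I^{1/d},\qquad\sum_{|I|=2^{-j}}\lambda_I\leq1 .
\end{equation}
Also, the particles whose index lies strictly inside that interval have total weight at most $|I|$.

\paragraph{Backward functions.} Let $\beta_T=1$ and $\beta_{t-1}(x)=\int q_t(x,y)\beta_t(y)\dd y$. Define
\[
M_t(x,y)=\frac{q_t(x,y)\beta_t(y)}{\beta_{t-1}(x)},\qquad\bar\beta_t=\frac{\beta_t}{\sum_kW_{t-1}^k\beta_{t-1}(x_{t-1}^k)} .
\]
Then $\Q$ is the Markov chain with transition densities $M_t$. By (M), $\beta_{t-1}(x)\asymp\int\beta_t\asymp\beta_t(y)$ and $\|\beta_t\|_{C^4}\leq C\int\beta_t$. Hence $M_t\asymp1$ and $\bar\beta_t\asymp1$, both have $C^4$ norm at most $C$, and $W_t^n\asymp1/N$ for $t\geq0$. Fix $\delta\in(0,1/2]$ below $e^{-Ld}$ and below all the $M_t$.

We identify a function of $(k,y)$ with a function of $(u,y)$ through $u\in J_{t-1}^k$, and write $b_tf(u,y)=\int b_t(u,y;\dd u')f(u',y)$. Put
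\[
\mu_t(\dd u,\dd y)=q_t(\tx_t(u),y)\bar\beta_t(y)\,\dd u\,\dd y,\qquad
A_t(f)=\frac1N\sum_nw_t^n\bar\beta_t(x_t^n)f(u_t^n,x_t^n),\qquad D_t=A_t(1).
\]
Then $\mu_t$ is a probability measure with density $\asymp1$, and $D_t\asymp1$. The change of variable $y=\Gamma_t(\tx_t(u),v)$, \eqref{eq:owen} and \eqref{eq:rev} give
\begin{equation}\label{eq:A}
\E[A_t(f)|\F_{t-1}]=\mu_t(f),\qquad\var(A_t(f)|\F_{t-1})\leq\frac CN\mu_t(f^2),\qquad\mu_t(b_tf)=\mu_t(f).
\end{equation}

\subsection{The joint law: proof of Theorem \ref{thm:unb}}\label{app:joint}

Let $\Pt$ be the law obtained by drawing $X_{0:T}\sim\Q$ and running Algorithm \ref{alg:cond}. In the proofs, $\E$ refers to unconditional SQMC.

Given $\F_t$, define a law $\Hy_t$ for $(K_{0:t},X_{t+1:T})$ as follows. Draw $K_t$ with probabilities proportional to $W_t^n\beta_t(x_t^n)$. Draw the earlier indices with $B_t,\dots,B_1$, and set $X_s=x_s^{K_s}$ for $s\leq t$. Draw the later states with $M_{t+1},\dots,M_T$. The trajectory has law $\Q$ under $\Hy_{-1}$ and law $\Qh$ under $\Hy_T$. Under $\Hy_{t-1}$, the law of $(K_{t-1},X_t)$ is the image of $\mu_t$.

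\begin{lem}\label{lem:joint}
Under $\Pt$, the law of $(K_{0:t},X_{t+1:T})$ given $\F_t$ is $\Hy_t$. Given $\F_{t-1}$, $\xi_t$ has density $D_t$ with respect to $\Law$, and $\prod_tD_t=Z^N/Z$.
\end{lem}

\begin{proof}
Consider the measures
\[
\gamma_t(\dd\xi_{0:t},k_{0:t})=Z_t^NW_t^{k_t}\prod_{s=0}^tB_s(k_s,k_{s-1})\,\Law(\dd\xi_s).
\]
With $J=J_{t-1}^{k_{t-1}}$, one passes from $\gamma_{t-1}$ to $\gamma_t$ through the kernel $(N|J|)^{-1}w_t^{k_t}B_t(k_t,k_{t-1})\Law(\dd\xi_t)$. Condition $\xi_t$ on its $k_t$-th point $(u,v)$, and change variable from $v$ to $y=\Gamma_t(\tx_t(u),v)$. This kernel becomes the marginal of
\[
\frac{\mathbf 1_J(u')}{N|J|}\,q_t(\tx_t(u),y)\,\dd u\,\dd y\;b_t(u,y;\dd u')\,\Law_{k_t,(u,v)}(\dd\xi_t).
\]
By \eqref{eq:rev}, and since $\tx_t=x_{t-1}^{k_{t-1}}$ on $J$, this equals
\[
q_t(x_{t-1}^{k_{t-1}},y)\,\dd y\times\U_J(\dd u')\,b_t(u',y;\dd u)\,\frac1N\,\Law_{k_t,(u,v)}(\dd\xi_t).
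\]
The second factor is time step $t$ of Algorithm \ref{alg:cond} with $X_t=y$. By induction, the law of $(\xi_{0:t},K_{0:t},X_{t+1:T})$ under $\Pt$ is $Z^{-1}\gamma_t\prod_{s>t}q_s(x_{s-1},x_s)\dd x_s$. Conditioning on $\xi_{0:t}$ gives $\Hy_t$. The density of $\xi_{0:t}$ is $Z^{-1}Z_t^N\sum_nW_t^n\beta_t(x_t^n)$, and the ratio of two consecutive densities is $D_t$.
\end{proof}

Taking $t=T$ gives $\Q(\varphi)=\Et\,\Qh(\varphi)=\E[Z^N\Qh(\varphi)]/Z$, which is Theorem \ref{thm:unb}.

\subsection{One time step: proof of Theorem \ref{thm:step}}\label{app:step}

\paragraph{Regularity of the integrand.} Scale $\phi$ and $\psi$ so that the sum of their norms is one. The quantity studied is $N^{-1}\sum_nf(u_t^n,v_t^n)$, where, with $x=\tx_t(u)$ and $y=\Gamma_t(x,v)$,
\[
f(u,v)=\frac{\Psi(u,y)}{m_t(y|x)}+G_t(x,y)\psi(x,y),\qquad
\Psi(u,y)=\sum_{j=0}^{\ell+1}\Delta_j(u,y)\int\phi(u',y)\,\U_{I_j(u)}(\dd u').
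\]
By (M) and \eqref{eq:nest}, $\|\Delta_0(u,\cdot)\|_{C^3}\leq C$ and
\begin{equation}\label{eq:Delta}
\|\Delta_j(u,\cdot)\|_{C^3}\leq C(\rho_{I_{j-1}(u)}-\rho_{I_j(u)}),\qquad j\geq1 .
\end{equation}
Each average of $\phi$ has $C^r$ norm at most one, and the bounds \eqref{eq:Delta} telescope. So $\|\Psi(u,\cdot)\|_{C^r}\leq C$.

Let $u,u'$ lie in a dyadic interval $I$ of length $2^{-i}$, $i\leq\ell$. The terms $j\leq i$ of $\Psi$ are the same at $u$ and $u'$, and the remaining terms have total norm at most $C\rho_I$. Thus $\|\Psi(u,\cdot)-\Psi(u',\cdot)\|_{C^r}\leq C\rho_I$. Moreover $|\tx_t(u)-\tx_t(u')|_1\leq2\rho_I$, and for fixed $\Psi(u,\cdot)$ the formula for $f$ has bounded $C^r$ norm in $(x,v)$. Therefore
\begin{equation}\label{eq:freg}
\|f(u,\cdot)\|_{C^{r-1}}\leq C,\qquad\|f(u,\cdot)-f(u',\cdot)\|_{C^{r-1}}\leq C\rho_I .
\end{equation}

\paragraph{Variance.} Let $\theta=2^{-r/d}$. For a function $g$ of $v$ alone,
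\begin{equation}\label{eq:haar}
\sum_{|\mathbf j|\geq i}\|g_{\mathbf j}\|_{L_2}^2\leq C\theta^i\|g\|_{C^{r-1}}^2 .
\end{equation}
Indeed, let $r=2$ and $i\geq1$. Each such $\mathbf j$ has an entry at least $\lceil i/d\rceil$. The sum is then at most the squared distance from $g$ to its averages over dyadic cubes of side $2^{1-\lceil i/d\rceil}$, which gives \eqref{eq:haar}. For $r=3$ and $d\geq2$, the two largest entries of $\mathbf j$ sum to at least $2|\mathbf j|/d$. One derivative in each of these two directions gives $\|g_{\mathbf j}\|_\infty\leq C2^{-2|\mathbf j|/d}\|g\|_{C^2}$, and summing gives \eqref{eq:haar}.

Put $S_j=2^{-j}\sum_{|I|=2^{-j}}\rho_I^2$. In \eqref{eq:owen}, group the components by the sum $i$ of their $v$-indices. For $i\leq\ell-\tau$, they are components of $f-P_jf$, where $j=\ell-\tau-i$ and $P_j$ acts on $u$. By \eqref{eq:freg} and \eqref{eq:haar} they contribute at most $C\theta^iS_j$. Those with $i>\ell-\tau$ contribute at most $C\theta^\ell$ in total. So the variance is at most
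\[
V_t:=\frac CN\Big(\theta^\ell+\sum_{j=0}^\ell\theta^{\ell-j}S_j\Big).
\]

\paragraph{The case $d\geq2$.} By \eqref{eq:hilb} and Jensen's inequality, $S_j\leq C2^{-2j/d}$, as in Li et al.\ (2022). Hence $V_t\leq C\eps_N$.

\paragraph{The case $d=1$.} Here $S_j\leq C2^{-j}$, so $V_t\leq CN^{-2}$. At $t=0$ all the $S_j$ vanish. Let $t\geq1$ and condition on $\F_{t-2}$. The proportion of particles $x_{t-1}^n$ in an interval of length $s$ has mean at least $cs$ and, by \eqref{eq:owen}, variance at most $Cs/N$. So, for a constant $c_1>0$, the interval has weight below $c_1s$ with probability at most $C/(Ns)$.

Fix $j$, and a power of two $s$ with $c_1s>2^{-j}$. Each $I$ of length $2^{-j}$ with $4s<\lambda_I\leq8s$ has, strictly inside its span, a dyadic interval of length $s$, whose weight is at most $2^{-j}$. Different $I$ give different intervals. The expected number of such $I$ is thus at most $C/(Ns^2)$, and they contribute $C/N$ to the expectation of $\sum_I\lambda_I^2$. There are at most $C\ell$ values of $s$. The other $I$ have $\lambda_I\leq C2^{-j}$ and contribute at most $C2^{-j}$. Hence $\E[S_j|\F_{t-2}]\leq C2^{-j}(2^{-j}+\ell/N)$, and $\E[V_t|\F_{t-2}]\leq C\ell N^{-3}$. \qed

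\subsection{Stochastic bounds: proof of Theorem \ref{thm:mse}}\label{app:mse}

We use the telescoping decomposition familiar from Monte Carlo smoothing (Douc et al., 2011; Dubarry and Le Corff, 2013). Let
\[
F_t=\varphi(X_{0:T})+\sum_{s\leq t}\psi_s(\tx_s^{K_s},X_s)+\sum_{s>t}\psi_s(X_{s-1},X_s),\qquad E_t=\Hy_t(F_t),
\]
so that $E_{-1}=\Q(F)$ and $E_T=\widehat F$. Define
\[
\phi_t(k,y)=\Hy_{t-1}(F_{t-1}\,|\,K_{t-1}=k,X_t=y)-\psi_t(x_{t-1}^k,y)-E_{t-1},
\]
and $f_t(u,y)=b_t\phi_t(u,y)+\psi_t(\tx_t(u),y)$. Then $\Hy_t(F_t|K_t=n)=E_{t-1}+f_t(u_t^n,x_t^n)$. With \eqref{eq:A}, this gives
\begin{equation}\label{eq:incr}
E_t-E_{t-1}=A_t(f_t)/D_t,\qquad\mu_t(f_t)=0 .
\end{equation}

Let $\tilde c_t=\sum_s(1-\delta)^{|s-t|}c_s$. We claim that $\|\phi_t(k,\cdot)\|_{C^r}\leq C\tilde c_t$. For $t<T$, write $\phi_t(k,y)=\int M_{t+1}(y,y')\chi(k,y,y')\dd y'$, where $\chi$ is defined as $\phi_t$ is, with the further condition $X_{t+1}=y'$. Given $(k,y,y')$, the earlier indices and the later states form two independent Markov chains, and all their kernels have a minorisation with constant $\delta$. Copies started from two values of $(k,y,y')$ can thus be coupled so that coordinate $s$ differs with probability at most $(1-\delta)^{|s-t|-1}$. Changing coordinate $s$ changes $F_{t-1}$ by at most $C(c_s+c_{s+1})$, with $c_{T+1}=0$. So the conditional mean of $F_{t-1}$ has oscillation at most $C\tilde c_t$. Since $E_{t-1}$ is an average of its values, $|\chi|\leq C\tilde c_t$.

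The laws of the two chains do not depend on $y$. Hence the derivatives of $\chi$ in $y$, of orders $1$ to $r$, are at most $c_t+c_{t+1}$. The claim follows from $\|M_{t+1}\|_{C^4}\leq C$. For $t=T$, argue in the same way without $y'$.

Apply Theorem \ref{thm:step} to $(\bar\beta_t\phi_t,\bar\beta_t\psi_t)$ and to $(0,\bar\beta_t)$:
\begin{equation}\label{eq:AV}
\E[A_t(f_t)^2|\F_{t-1}]\leq C\tilde c_t^2V_t,\qquad\E[(D_t-1)^2|\F_{t-1}]\leq CV_t .
\end{equation}
As $D_t\geq c$, the increment \eqref{eq:incr} has second moment at most $C\tilde c_t^2\eps_N$. Its conditional mean is $\E[A_t(f_t)(1-D_t)/D_t\,|\,\F_{t-1}]$, which is at most $C\tilde c_tV_t$ in absolute value. Write $E_T-E_{-1}$ as the sum of these conditional means and of a martingale. Since $\E V_t\leq C\eps_N$ and $\E V_t^2\leq C\eps_N\bar\eps_N$, we obtain both bounds with $\tilde c_t$ in place of $c_t$. Finally $\sum\tilde c_t\leq C\sum c_t$ and $\sum\tilde c_t^2\leq C\sum c_t^2$, by Young's inequality. \qed

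\subsection{Lower bound: proof of Theorem \ref{thm:lower}}\label{app:lower}

Under $\Q$, the pair $(X_{t-1},X_t)$ has density at least $\delta^2$. Divide $\X^2$ into $a^{2d}$ equal cubes, where $a=\lceil(2N)^{1/(2d)}\rceil$. Inside each cube place a rescaled copy of a fixed non-negative smooth bump, of height $ca^{-2}$, so that its $C^2$ norm is at most one. Each bump has $\Q$-expectation at least $ca^{-2-2d}\geq cN^{-1-1/d}$.

Let each $\psi_t$ be the sum of the bumps with independent symmetric signs. There are at least $2TN$ signs, and an evaluation reveals at most one. Given the algorithm's random numbers and the signs revealed, at least $TN$ signs remain independent and symmetric. So $\Q(F)$ has conditional variance at least $cTN\cdot N^{-2-2/d}$. This bounds below the mean square error averaged over the signs, and hence that for some choice of signs. \qed

\subsection{Spectral gap: proof of Theorem \ref{thm:gap}}\label{app:gap}

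By Lemma \ref{lem:joint}, $\Pi$ is the two-block Gibbs sampler for $(X_{0:T},\xi_{0:T})$ under $\Pt$. As in Liu et al.\ (1994), $\langle\varphi,\Pi\varphi'\rangle_\Q=\Et[\Qh(\varphi)\Qh(\varphi')]$. This gives reversibility, positivity and the stated equivalence. By density, it suffices to prove the upper bound for bounded $\varphi$ with $\Q(\varphi)=0$.

\paragraph{A martingale.} Use \eqref{eq:incr} with all $\psi_t=0$; this identity needs no smoothness. Under $\Pt$, $E_t=\Et[\varphi(X)|\F_t]$ is a martingale. By Lemma \ref{lem:joint}, \eqref{eq:A} and Jensen's inequality,
\[
\Et[(E_t-E_{t-1})^2|\F_{t-1}]=\E[A_t(b_t\phi_t)^2/D_t\,|\,\F_{t-1}]\leq\frac CN\mu_t(\phi_t^2).
\]
With norms taken in $L_2(\Pt)$, it follows that $\Et[\Qh(\varphi)^2]\leq CN^{-1}\sum_t\|Y_t\|^2$, where
\[
Y_t=\phi_t(K_{t-1},X_t)=\Et[\varphi(X)|\F_{t-1},K_{t-1},X_t]-\Et[\varphi(X)|\F_{t-1}].
\]

\paragraph{Almost orthogonality.} If a stochastic matrix has the form $B=\delta W+(1-\delta)B'$, where $W$ has identical rows and $B'$ is stochastic, then for any law $\pi$ and function $g$,
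\begin{equation}\label{eq:contr}
\var_\pi(Bg)=(1-\delta)^2\var_\pi(B'g)\leq(1-\delta)^2\var_{\pi B'}(g)\leq(1-\delta)\var_{\pi B}(g).
\end{equation}
Let $s<t$ and condition on $\F_{t-1}$. Then $Y_t$ is a centred function of $(K_{t-1},X_t)$, and $Y_s$ is a function of $(K_{s-1},K_s)$. The sequence $X_t,K_{t-1},K_{t-2},\dots$ is Markov. Applying \eqref{eq:contr} to $B_{t-1},\dots,B_{s+1}$ shows that the mean of $Y_s$ given $(K_{t-1},X_t)$ has variance at most $(1-\delta)^{t-s-1}\Et[Y_s^2|\F_{t-1}]$. By the Cauchy--Schwarz inequality,
\[
|\Et[Y_sY_t]|\leq(1-\delta)^{(t-s-1)/2}\|Y_s\|\|Y_t\|,\qquad\text{so}\qquad\Big\|\sum_tY_t\Big\|^2\leq C\sum_t\|Y_t\|^2 .
\]
Each $Y_t$ is an orthogonal projection of $\varphi(X)$. Hence
\[
\sum_t\|Y_t\|^2=\Et\Big[\varphi(X)\sum_tY_t\Big]\leq C\|\varphi(X)\|\Big(\sum_t\|Y_t\|^2\Big)^{1/2},
\]
that is, $\sum_t\|Y_t\|^2\leq C\,\Q(\varphi^2)$. This proves the upper bound.

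\paragraph{Lower bound.} The kernel $\Pi$ keeps $X_T$ with probability at least $c/N$. If $\varphi$ is the indicator of an event on $x_T$ of probability $\varepsilon$, then $\langle\varphi-\varepsilon,\Pi(\varphi-\varepsilon)\rangle_\Q\geq c\varepsilon/N-\varepsilon^2$. Divide by $\varepsilon(1-\varepsilon)$ and let $\varepsilon\to0$. \qed

\subsection{Mixing time: proof of Theorem \ref{thm:mix}}\label{app:mix}

Let $\eta=N^{-1/(2d)}$. Let $\mathcal P_\Lambda$ be the set of laws on $\X^{T+1}$ under which each $X_t$ has conditional density at most $\Lambda$ given $X_{0:t-1}$. We show that $\Pi$ preserves this set for a suitable constant $\Lambda$, and contracts relative entropy on it. We write $\Pt_\nu$ for the law of Algorithm \ref{alg:cond} with input drawn from $\nu$.

\subsubsection{Two lemmas on nets}

\begin{lem}\label{lem:spread}
Whenever all the $\xi_t$ are $(\tau,\ell,d+1)$-nets, $b_t(u,y;J_{t-1}^k)\leq C\eta$ for $t\geq1$. If $N\geq N_0$, then also $W_{t|T}^n\leq C/N$ for $t\geq0$.
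\end{lem}

\begin{proof}
We first show that, at any time $t\geq0$, an open cube $O\subset\X$ of side $s\geq C_1\eta$ has weight at least $cs^d$. By \eqref{eq:hilb}, at least half of the intervals $I$ of length $2^{-\lfloor\ell/2\rfloor}$ have $\rho_I\leq C\eta$. For each of them choose $x\in\tx_t(I)$, and $v$ such that $\Gamma_t(x,v)$ is the centre of $O$. Take a dyadic cube $U$ of side between $c_2s$ and $2c_2s$ whose closure contains $v$. If $c_2$ is small and then $C_1$ large, every point of $I\times U$ yields a particle in $O$, and $|I\times U|\geq2^\tau/N$. Summing the counts $N|I||U|$ over $I$ proves the assertion.

The span of $h(\tx_{t+1}(I))$ contains in its interior the indices of an open cube of volume at least $c\lambda_I$, and this cube has weight at most $|I|$. So $\lambda_I\leq C(|I|+N^{-1/2})$, and $\rho_I\leq C(|I|^{1/d}+\eta)$ for every $I$. By \eqref{eq:Delta},
\begin{equation}\label{eq:tail}
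\sum_{j>i}p_j(u,y)\leq C(2^{-i/d}+\eta),\qquad i\in0{:}\ell .
\end{equation}
The levels $j\leq i$ give $J_{t-1}^k$ a mass at most $2^iW_{t-1}^k\leq C2^i/N$. Taking $i=\lfloor\ell/2\rfloor$ gives the first claim.

A dyadic interval $I$ with $|I|\geq1/N$ contains at most $2^\tau N|I|$ of the $u_t^n$. Hence $\sum_n\U_{I_j(u_t^n)}(J_{t-1}^k)\leq C$ for each $j\in0{:}(\ell+1)$. With $R_t=N\max_nW_{t|T}^n$, and \eqref{eq:tail} applied to each level above $i$,
\[
R_{t-1}\leq C2^i+C(2^{-i/d}+\ell\eta)R_t .
\]
Choose a constant $i$, and then $N_0$, so that the coefficient of $R_t$ is at most $1/2$. As $R_T\leq C$, the second claim follows.
\end{proof}

\begin{lem}\label{lem:palm}
If $z^{1:N}\sim\Law$ and $f\geq0$, then $\E[N^{-1}\sum_{n'}f(z^{n'})\,|\,z^n]\leq2^{d+1}\int f+C\ell^dN^{-1}\sup f$.
\end{lem}

\begin{proof}
Let $\mathbf j(n')$ list the numbers of leading binary digits that $z^{n'}$ shares with $z^n$ in each coordinate. Scrambling does not change it. If $|\mathbf j(n')|\geq\ell-\tau$, the two points lie in a common dyadic box of volume $2^\tau/N$. There are at most $(\ell+1)^d$ such boxes around $z^n$, hence at most $C\ell^d$ such points.

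For $|\mathbf j|<\ell-\tau$, at most $N2^{-|\mathbf j|}$ points have $\mathbf j(n')=\mathbf j$. Given $z^n$, each is uniform on the box of points that share exactly these digits with $z^n$. That box has volume $2^{-|\mathbf j|-d-1}$, and the boxes for different $\mathbf j$ are disjoint.
\end{proof}

\subsubsection{The law of one conditional step}

Fix $\F_{t-1}$. Suppose that $(K_{t-1},X_t)$ has any law under which $X_t$ has density at most $\Lambda$ given $K_{t-1}$. In Algorithm \ref{alg:cond}, let $g$ be the density of $(u',X_t)$ with respect to $\mu_t$, and $\varrho$ the density of $u'$ with respect to the first marginal of $\mu_t$. Then $\varrho$ takes a constant value $\varrho_k$ on $J_{t-1}^k$, with $\sum_k\varrho_k\leq CN$, and $g\leq C\Lambda\varrho$. By \eqref{eq:rev}, $(u,X_t)$ has density $\bar g=b_tg$ with respect to $\mu_t$. Lemma \ref{lem:spread} gives
\begin{equation}\label{eq:gbar}
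\bar g\leq C\Lambda N\eta .
\end{equation}
This also holds at $t=0$, where $\varrho=1$. The imposed point $(u,v)$ has Lebesgue density $G_t\bar\beta_t\bar g$. Since $K_t$ is uniform, $\xi_t$ has density $A_t(\bar g)$ with respect to $\Law$.

\subsubsection{Invariance of $\mathcal P_\Lambda$}

Let $\nu\in\mathcal P_\Lambda$, and let $K'_{0:T}$ and $X'_{0:T}$ be the indices and the states drawn from $\Qh$. The $\sigma$-field $\G=\sigma(\xi_{0:t-1},K_{0:t-1})$ is generated from $X_{0:t-1}$ and independent randomness. So $X_t$ has density at most $\Lambda$ given $\G$, and the previous paragraph applies. Lemma \ref{lem:palm}, with $f=G_t\bar\beta_t\bar g$, and \eqref{eq:gbar} show that for $\Phi\geq0$,
\[
\Et_\nu\Big[\frac1N\sum_n\Phi(u_t^n,x_t^n)\,\Big|\,\G\Big]\leq C(1+\ell^d\eta\Lambda)\,\mu_t(\Phi).
\]
Take $\Phi(u,y)=b_t(u,y;J_{t-1}^k)\mathbf 1_O(y)$, for a Borel set $O$. By \eqref{eq:A}, $\mu_t(\Phi)\leq CW_{t-1}^k|O|$. Since $W_{t|T}^n\leq C/N$,
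\[
\Pt_\nu(K'_{t-1}=k,\,X'_t\in O\,|\,\G)\leq C(1+\ell^d\eta\Lambda)W_{t-1}^k|O| .
\]
On the other hand $\Pt_\nu(K'_{t-1}=k\,|\,\G)\geq\delta W_{t-1}^k$, by \eqref{eq:doeb}. Given $\G$ and $K'_{t-1}$, the earlier indices are independent of $X'_t$. So $X'_t$ has density at most $C_3(1+\ell^d\eta\Lambda)$ given $(\G,K'_{0:t-1})$, and therefore given $X'_{0:t-1}$.

Fix $\Lambda=\max(2C_3,\kappa)$, and take $N_0$ so large that $C_3\ell^d\eta\leq1/2$. Then $\nu_0\in\mathcal P_\Lambda$ and $\mathcal P_\Lambda\Pi\subset\mathcal P_\Lambda$.

\subsubsection{Contraction of entropy}

Let $\nu\in\mathcal P_\Lambda$. Consider the following conditional relative entropies of $\Pt_\nu$ with respect to $\Pt$, averaged under $\Pt_\nu$:
\[
\alpha_t=\KL(K_{t-1}\,|\,\F_{t-1}),\qquad e_t=\KL(X_t\,|\,\F_{t-1},K_{t-1}),\qquad s_t=\KL(\xi_t\,|\,\F_{t-1}).
\]
They are finite, and $\alpha_0=0$. Under $\Pt$, $X_t$ has law $M_t(X_{t-1},\cdot)$ both given $(\F_{t-1},K_{t-1})$ and given $\G$. By convexity, $e_t\leq\KL(X_t|\G)=\KL(X_t|X_{0:t-1})$. The chain rule and the data processing inequality then give
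\begin{equation}\label{eq:chain}
\sum_te_t\leq\KL(\nu|\Q),\qquad\KL(\nu\Pi|\Q)\leq\sum_ts_t .
\end{equation}
Define $g,\varrho,\bar g$ as above from the law of $(K_{t-1},X_t)$ given $\F_{t-1}$, and let $\Ent(g)=\mu_t(g\log g)$. The pair $(u,X_t)$ is a function of $(K_t,\xi_t)$, which is drawn from it in the same way under both laws. Hence
\begin{equation}\label{eq:ent}
\Et_\nu\Ent(\varrho)=\alpha_t,\qquad\Et_\nu\Ent(g)=\alpha_t+e_t,\qquad\Et_\nu\Ent(\bar g)=s_t+\alpha_{t+1}.
\end{equation}

\paragraph{Bound on $s_t$.} Relative entropy is at most the $\chi^2$ divergence. For the two conditional laws of $\xi_t$, the latter is
\[
\E[A_t(\bar g-1)^2/D_t\,|\,\F_{t-1}]\leq\frac CN\mu_t\big((\bar g-1)^2\big)\leq C\eta\,\Ent(\bar g).
\]
Here we used \eqref{eq:A}, then \eqref{eq:gbar} and $(x-1)^2\leq2\max(1,x)(x\log x-x+1)$. Since $\Ent(\bar g)\leq\Ent(g)$,
\begin{equation}\label{eq:s}
s_t\leq C\eta(\alpha_t+e_t).
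\end{equation}

\paragraph{Bound on $\sum\alpha_t$.} We use $x\log(x/x')-x+x'\geq(\sqrt x-\sqrt{x'})^2$ twice. Write $\var_u$ for the variance under Lebesgue measure on $[0,1)$. First, by \eqref{eq:doeb},
\begin{align*}
\Ent(g)-\Ent(\bar g)&=\int\mu_t(\dd u,\dd y)\,b_t(u,y;\dd u')\,g(u',y)\log\frac{g(u',y)}{\bar g(u,y)}\\
&\geq c\iiint\Big(\sqrt{g(u',y)}-\sqrt{\bar g(u,y)}\Big)^2\dd u'\,\dd u\,\dd y\geq c\int\var_u\sqrt{g(\cdot,y)}\,\dd y .
\end{align*}
Second, $\Ent(g)-\Ent(\varrho)=\mu_t(g\log(g/\varrho))\geq c\iint(\sqrt g-\sqrt\varrho)^2\dd u\,\dd y$. Together these give
\[
\var_{\mu_t}\sqrt\varrho\leq C\var_u\sqrt\varrho\leq C\{\Ent(g)-\Ent(\bar g)\}+C\{\Ent(g)-\Ent(\varrho)\}.
\]
Now $\varrho\leq CN$, and $x\log x-x+1\leq C\{1+\log\max(1,x)\}(\sqrt x-1)^2$. Also $\mu_t((\sqrt\varrho-1)^2)=2\{1-\mu_t(\sqrt\varrho)\}\leq2\var_{\mu_t}\sqrt\varrho$. Hence $\Ent(\varrho)\leq C\ell\,\var_{\mu_t}\sqrt\varrho$. Taking expectations and using \eqref{eq:ent},
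\[
\alpha_t\leq C\ell\,(\alpha_t-\alpha_{t+1}+2e_t).
\]
The right-hand side telescopes, so $\sum_{t=0}^T\alpha_t\leq C\ell\sum_te_t$.

\paragraph{Conclusion.} By \eqref{eq:chain} and \eqref{eq:s}, $\KL(\nu\Pi|\Q)\leq C\ell\eta\,\KL(\nu|\Q)$. The factor is at most $N^{-1/(3d)}$ for $N\geq N_0$. We may iterate, as $\mathcal P_\Lambda$ is invariant. Finally, $\KL(\nu_0|\Q)\leq(T+1)\log(\kappa/\delta)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Suppose first that the input of the last run has law $\Q$. By Lemma \ref{lem:joint} and \eqref{eq:incr}, $\Et[E_t-E_{t-1}|\F_{t-1}]=\E[A_t(f_t)|\F_{t-1}]=0$. By \eqref{eq:AV},
\[
\Et[(E_t-E_{t-1})^2|\F_{t-1}]=\E[A_t(f_t)^2/D_t\,|\,\F_{t-1}]\leq C\tilde c_t^2V_t .
\]
Since $D_{t-1}\leq C$, we have $\Et[V_t|\F_{t-2}]\leq C\,\E[V_t|\F_{t-2}]\leq C\eps_N$. The increments are orthogonal, so $\Et\{\widehat F-\Q(F)\}^2\leq C\eps_N\sum_tc_t^2$.

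The actual input has law $\nu_0\Pi^i$. By Theorem \ref{thm:mix}, Pinsker's inequality and the choice of $i$, its total variation distance from $\Q$ is at most $CN^{-3}/(T+1)$. For every realisation,
\[
\{\widehat F-\Q(F)\}^2\leq C\Big(\sum_tc_t\Big)^2\leq C(T+1)\sum_tc_t^2 .
\]
Replacing $\Q$ by $\nu_0\Pi^i$ therefore adds at most $CN^{-3}\sum_tc_t^2\leq C\eps_N\sum_tc_t^2$ to the mean square error. \qed

\end{document}
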